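# HOW FAR BETA PROCESS ESTIMATORS CAN BE IMPROVED WHEN THE CUMULATIVE HAZARD IS CONTINUOUS

Claude

*Autonomous unpublished manuscript*

Hjort's beta process estimator of a cumulative hazard is proper Bayes, but its prior is carried by discrete hazards. We show that it is inadmissible for all large $n$ once the cumulative hazard is assumed continuous. The loss is integrated squared error on a bounded interval, and the prior parameters and the weight measure satisfy a mild regularity condition. When there is no censoring inside the interval, we determine the largest risk reduction attainable at all continuous hazards simultaneously. With $c_*$ the minimum of the concentration function, it is of order $n^{-2}$ for $c_*<1$, equals $n^{-(c_*+1)+o(1)}$ for $1\le c_*\le3$, and is of order $n^{-4}$ for $c_*>3$.

Inadmissibility persists when the censoring times are bounded away from zero, and under independent censoring with a known law. Replacing one reciprocal in the estimator by a trigamma function gives an estimator that is admissible among absolutely continuous hazards, for every $n$, if the censoring times are fixed and the prior guess has a positive rate.

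*Key words and phrases.* Admissibility, beta process, censoring, cumulative hazard, higher order risk, nonparametric Bayes.

## 1. Introduction and summary

Consider $n$ independent lifetimes with a common cumulative hazard $A$. Let $N$ count the observed deaths and let $Y$ be the number at risk. Under a beta process prior with concentration function $c$ and prior guess $A_0$, Hjort (1990) obtained the Bayes estimator

$$\hat A(t)=\int_0^t\frac{c\,dA_0+dN}{c+Y}.\tag{1.1}$$

In his Section 7H he suggested that it is admissible in the unrestricted nonparametric model, for risk functions such as

$$R(A,\tilde A)=E_A\int_{[0,\tau]}(\tilde A-A)^2\,dW.\tag{1.2}$$

Frequentist survival analysis usually takes $A$ to be continuous. The prior gives that model probability zero, so the Bayes property does not protect $\hat A$ there. We ask how much can then be gained, and measure the gain by

$$\Gamma_n=\sup_{\tilde A}\ \inf_{A\text{ continuous}}\{R(A,\hat A)-R(A,\tilde A)\}.\tag{1.3}$$

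If $\Gamma_n>0$, some estimator beats $\hat A$ by a fixed margin at every continuous $A$. We prove that this happens for all large $n$, under the regularity condition (C) below and without censoring before $\tau$. More precisely,

$$\Gamma_n=n^{-\gamma+o(1)},\qquad \gamma=\min\{4,\max(2,c_*+1)\},\qquad c_*=\min_{[0,\tau]}c .$$

Earlier optimality results point the other way. Kim and Lee (2004) proved a Bernstein–von Mises theorem for neutral to the right priors, which concerns first order behaviour only. Cohen and Kuo (1985) and Meeden, Ghosh, Srinivasan and Vardeman (1989) proved admissibility of the empirical distribution function and the Kaplan–Meier estimator, in models that contain the discrete distributions. The closest negative results are those of Brown (1988) and Yu (1989), on invariant estimators of a continuous distribution function under losses integrated with respect to that function. We know of no earlier result on the admissibility of (1.1) in the continuous model. Our theorems do not contradict Hjort's suggestion, which allows discrete hazards. They show that it cannot be carried over to continuous ones.

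The cause lies in the choice of $A$, rather than $B=-\log(1-F)$, as the quantity whose posterior mean is taken. Here $F$ is the lifetime distribution. The two agree in the continuous model. But a continuous hazard that imitates a jump of size $s$ must rise by $-\log(1-s)$, so limits of Bayes estimators in that model behave like posterior means of $B$. One such posterior mean is, for untied data,

$$\hat B(t)=\int_0^t\psi'(c+Y+1)\,c\,dA_0+\int_0^t\frac{dN}{c+Y},\tag{1.4}$$

where $\psi$ is the digamma function. It differs from $\hat A$ by about $\int c\,dA_0/(2Y^2)$. The main work is to show that no change of prior can account for this difference. The idea that admissibility imposes an integrability condition on an estimator comes from parametric theory; see Brown (1971) and Berger and Srinivasan (1978). Parametric improvements of order $n^{-2}$ were studied by Ghosh and Sinha (1981).

Section 2 states the main theorem and reduces domination to a linear problem. Section 3 constructs the dominating estimator. Section 4 proves the matching upper bounds and the admissibility of (1.4) among absolutely continuous hazards. Censoring is treated in Section 5, and Section 6 contains complements. Three technical lemmas are in the Appendix.

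## 2. Uniform improvement in the continuous model

**2.1. *The model and the main theorem.*** The parameter $A$ ranges over the continuous nondecreasing functions $[0,\infty)\to[0,\infty)$ with $A(0)=0$ and $A(\infty)=\infty$. The lifetimes $X_1,\dots,X_n$ have survival function $e^{-A}$, and $X_i$ is censored at a fixed time $z_i\in(0,\infty]$. The process $Y$ is left continuous, and $\mathscr F_t$ is the history up to time $t$. We fix $\tau<\infty$ and a finite measure $W$ on $[0,\tau]$, write $d\mu=c\,dA_0$, and assume throughout:

**(C)** *On $[0,\tau]$, $A_0$ is continuous and strictly increasing, $c$ is positive, continuous and of bounded variation, and $dA_0+|dc|$ is bounded by a constant multiple of $dW$.*

For Lebesgue measure $W$, the last requirement says that $A_0$ and $c$ are Lipschitz.

**THEOREM 2.1.** *Assume* (C) *and $z_i\ge\tau$ for all $i$. Then $\hat A$ is inadmissible in the continuous model for all large $n$, and as $n\to\infty$,*

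(i) *$\Gamma_n\asymp n^{-2}$ if $c_*<1$;*

(ii) *$\Gamma_n=n^{-(c_*+1)+o(1)}$ if $1\le c_*\le3$;*

(iii) *$\Gamma_n\asymp n^{-4}$ if $c_*>3$.*

This follows by combining Theorems 3.1 and 4.1.

**2.2. *Linear forms in the error.*** Until the end of Section 3, and in the Appendix, all $z_i\ge\tau$. The error $D=A-\hat A$ satisfies

$$dD=\frac{c\,dA-d\mu-dM}{c+Y},\tag{2.1}$$

where $M=N-\int Y\,dA$ is the counting process martingale.

Fix $\beta\ge1$ with $\beta>c_*$, and $\bar c\in(c_*,\beta)$. Take an open subinterval of $(0,\tau)$ on which $c\le\bar c$. Inside it choose three disjoint nondegenerate closed intervals $I_0,I_1,I_2$, from left to right, and let $t_i\in I_i$. By (C), $W(I_i)>0$, and $\mu(t_0,t_1]$ and $\mu(t_1,t_2]$ are bounded away from zero.

The positive constants $C$ and $\kappa$ may change from line to line. *They, and the constants in $O(\cdot)$, never depend on $A$, $n$, the $t_i$, or the integer $m$ introduced later.*

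An *error form* is an expression

$$Z=\sum_{i=0}^2\xi_iD(t_i)+\int\xi(t)D(t)\,dW(t)$$

whose coefficients are statistics. Its size $\|Z\|$ is given by $\|Z\|^2=\sum\xi_i^2+\int\xi^2dW$. By (C), integrals of $D$ against bounded multiples of $dA_0$ or $dc$ are error forms of bounded size. All coefficients below are jointly measurable in the data and the $t_i$.

**LEMMA 2.1.** *Let $a,Q>0$. Suppose that for each $(t_0,t_1,t_2)$ there is an error form with $E_AZ\ge a$ and $E_A\|Z\|^2\le Q\,E_AZ$ for every continuous $A$. Then $\Gamma_n\ge\kappa a/Q$.*

PROOF. Let "ave" denote the average over independent $t_i$ with laws $W(\cdot\cap I_i)/W(I_i)$, and put

$$\Delta(t)=\sum_i\frac{I\{t\in I_i\}}{W(I_i)}\operatorname{ave}(\xi_i\mid t_i=t)+\operatorname{ave}\xi(t).$$

Then $\int\Delta D\,dW=\operatorname{ave}Z$. By Jensen's inequality, $\int\Delta^2dW\le C\operatorname{ave}\|Z\|^2$. Hence

$$R(A,\hat A)-R(A,\hat A+\varepsilon\Delta)\ge(2\varepsilon-CQ\varepsilon^2)\operatorname{ave}E_AZ .$$

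Take $\varepsilon=1/(CQ)$. □

REMARK 2A. The estimator $\hat A+\varepsilon\Delta$ need not be monotone. Projecting it in $L^2(W)$ onto the closed convex cone of nonnegative nondecreasing functions does not increase the loss.

## 3. A dominating estimator

We need an error form whose mean is positive at every continuous $A$. We first find one whose mean is nonnegative up to a small remainder, and then absorb the remainder. Write $k=Y(t_1)$, $\theta=A(t_1,t_2]$ and $(y)_j=y(y-1)\cdots(y-j+1)$.

**3.1. *An identity for the second order bias.*** In this subsection integrals are over $[t_1,t_2]$ unless otherwise indicated, and $E_k$ is expectation given $\mathscr F_{t_1}$. Put $\tilde c=c+3$ and

$$U(t)=e^{A(t_1,t]},\qquad D_1(t)=D(t)-D(t_1),\qquad b(t)=\int_{t_1}^tU\,(\tilde c\,dA-d\mu).$$

Define three functionals of $A$:

$$p=e^{-3\theta}b(t_2),\qquad q=-e^{-3\theta}\int(\tilde c-1)U\,db,\qquad r=e^{-3\theta}\int U^2d\mu .$$

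Since $\int U^j(dA+d\mu)\le Ce^{j\theta}$ for $j=1,2,3$, all three are bounded. Also $r\ge\kappa e^{-3\theta}$.

**PROPOSITION 3.1.** *For $k\ge3$ there are statistics $\omega,\hat p,\hat q$ bounded by $C$, and an error form $Z^*$ with $\|Z^*\|\le C$, such that*

$$(k-2)E_k\,\omega D_1(t_2)=p+q/k+O(k^{-2}),\tag{3.1}$$

$$E_k\hat p=p+O(k^{-2}),\qquad E_k\hat q=q+O(k^{-1}),\tag{3.2}$$

$$kE_kZ^*=2q+r+O(k^{-1/2}).\tag{3.3}$$

PROOF. Let $\omega=(Y(t_2))_3/(k)_3$. For a function $H$ of the path of $Y$ on $(t_1,t_2]$, exchangeability gives $E_k\omega H=e^{-3\theta}E'H$. Here $E'$ is expectation given that three named individuals survive $t_2$. Under $E'$, $Y'=Y-3$ is the risk process of $l=k-3$ independent lifetimes, and (2.1) holds with $\tilde c,Y'$ in place of $c,Y$ and with the same $\mu$. Put

$$\hat U_1=\frac{l+1}{Y'+1},\qquad \hat U_2=\frac{(l+1)(l+2)}{(Y'+1)(Y'+2)} .$$

The products $\omega\hat U_1$ and $\omega\hat U_2$, taken as zero when $\omega=0$, are at most 1. Lemma A.1 gives $E'\hat U_1^3\le CU^3$ and

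$$E'\hat U_1=U+O\{\min(U^2/k,\,U^3/k^2)\},\qquad E'\hat U_2=U^2+O(U^3/k).\tag{3.4}$$

We have

$$\frac{k-2}{\tilde c+Y'}=\hat U_1-\frac{\tilde c-1}{k-1}\hat U_2+O(\hat U_1^3/k^2).$$

Its $E'$-mean is $U-(\tilde c-1)U^2/k+O(U^3/k^2)$. Integration against $\tilde c\,dA-d\mu$ proves (3.1).

Next define the signed measure

$$\sigma=\tilde c(t_2)\delta_{t_2}-\tilde c(t_1)\delta_{t_1}-dc-d\mu$$

on $[t_1,t_2]$. It does not depend on $A$. Since $db=\tilde c\,dU-U\,d\mu$, integration by parts shows that

$$\int U\varphi\,d\sigma=\int\varphi\,db+\int\tilde cU\,d\varphi\tag{3.5}$$

for continuous $\varphi$ of bounded variation. In particular $b(t_2)=\int U\,d\sigma$. Likewise

$$\int(\tilde c-1)U\,db=\tfrac12\int\tilde c(\tilde c-1)\,d(U^2)-\int(\tilde c-1)U^2d\mu=\int U^2d\sigma_2$$

for a signed measure $\sigma_2$ that is free of $A$ and has total variation at most $C$. By (3.4), the statistics $\hat p=\omega\int\hat U_1d\sigma$ and $\hat q=-\omega\int\hat U_2\,d\sigma_2$ satisfy (3.2).

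To obtain (3.3), we first show that for $t_1\le s\le t\le t_2$,

$$kE'\hat U_1(s)D_1(t)=K(s,t)+O(e^{3\theta}k^{-1/2}),\qquad K(s,t)=U(s)\{b(t)-U(s)+1\}.\tag{3.6}$$

Since $\hat U_1^2=\hat U_2+O(\hat U_1^3/k)$, (3.4) gives $E'(\hat U_1-U)^2=O(U^3/k)$. Also $k/(\tilde c+Y')=\hat U_1+O(\hat U_1^2/k)$. Both $U$ and $\hat U_1$ are nondecreasing, so for $u>s$ the Cauchy–Schwarz inequality yields

$$E'\frac{k\,\hat U_1(s)}{\tilde c(u)+Y'(u)}=U(s)U(u)+O\{U(u)^3/k\}.$$

It follows from (2.1) that

$$kE'\hat U_1(s)\{D_1(t)-D_1(s)\}=U(s)\{b(t)-b(s)\}+O(e^{3\theta}/k).\tag{3.7}$$

For the remaining part, let $E''$ and $Y''$ refer to $l+1$ independent lifetimes started at $t_1$. Consider a path with $j\le l$ deaths at given times in $(t_1,s]$. Its likelihood under $E''$, divided by its likelihood under $E'$, is

$$\frac{l+1}{(l+1-j)U(s)}=\frac{\hat U_1(s)}{U(s)} .$$

On such a path $\tilde c+Y'=\tilde c-1+Y''$. Therefore

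$$E'\hat U_1(s)D_1(s)=U(s)\,E''\big[D''(s)\,I\{Y''(s)\ge1\}\big],$$

where $D''$ starts at zero and obeys (2.1) with $\tilde c-1,Y''$ in place of $c,Y$. Lemma A.1 gives $kE''(\tilde c-1+Y'')^{-1}=U+O(U^2/k)$, so that

$$kE''D''(s)=b(s)-\{U(s)-1\}+O\{U(s)^2/k\}.$$

The event $Y''(s)=0$ has probability at most $C\{U(s)/k\}^{7/4}$, and $|D''(s)|\le\log U(s)+C\log k$. After multiplication by $kU(s)$, this event contributes $O\{U(s)^3k^{-1/2}\}$. Together with (3.7), this proves (3.6).

Now take

$$Z^*=\omega D_1(t_2)+\int\omega\hat U_1(s)\{D_1(t_2)-2D_1(s)\}\,d\sigma(s).$$

Formula (3.5), with $\varphi=b$ and with $\varphi=U-1$, gives

$$\int Ub\,d\sigma=\tfrac12b(t_2)^2+\int\tilde cU\,db,\qquad \int U(U-1)\,d\sigma=\int(2U-1)\,db+\int U^2d\mu .$$

Consequently

$$\begin{aligned}K(t_1,t_2)+\int\{K(s,t_2)-2K(s,s)\}\,d\sigma(s)&=b(t_2)+b(t_2)^2-2\int Ub\,d\sigma+\int U(U-1)\,d\sigma\\&=-2\int(\tilde c-1)U\,db+\int U^2d\mu .\end{aligned}$$

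The last expression is $e^{3\theta}(2q+r)$, so (3.6) implies (3.3). □

**3.2. *Cancelling the terms of unknown sign.*** Of $p,q,r$, only $r$ has a known sign. We remove the other two by using the error made before $t_1$.

Let $m$ be a positive integer, and put

$$L=n/m,\qquad S=e^{-A(t_1)},\qquad x=mS,\qquad\chi=e^{-k/L}.$$

We assume that $L$ exceeds a sufficiently large constant. The construction acts on samples where $k$ is of order $L$; note that $Ek=Lx$. The variable $\chi$ is a product of $n$ independent factors, each equal to $e^{-1/L}$ with probability $S$ and to 1 otherwise. Direct calculation gives

$$e^{-x}\le E\chi\le e^{-x/2},\qquad E\,(k/L)\chi\le xe^{-x/2},\qquad \operatorname{Var}\chi\le CxL^{-1}e^{-x/2}.\tag{3.8}$$

We shall repeatedly use $(k/L)^j\chi\le C_j\chi^{1/2}$ and $E\chi^{1/2}\le e^{-x/4}$. Define

$$\phi_j=\frac{(n-k)_m}{(n)_m}\,\frac{(k)_j}{L^j},\qquad g=\phi_2\Big(1-\frac{k}{n-m}\Big).$$

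Then $0\le\phi_j\le(k/L)^j\chi$ and $0\le g\le\phi_2$. The factorial moments of the binomial give

$$E\phi_j\le x^je^{-x},\qquad Eg=\frac{(n-m-1)_2}{L^2}S^2(1-S)^{m+1}\ge\tfrac12x^2(1-S)^{m+1}.\tag{3.9}$$

For $j=3,4$, on the event $j\le k\le n-m$ where $\phi_j>0$, let

$$T_j=\sum_{i=k-j+1}^{n-m-j}\frac1i-\hat A(t_1).$$

Put $T_j=0$ elsewhere, and let $\omega,\hat p,\hat q,Z^*$ be zero for $k<3$.

**PROPOSITION 3.2.** *The error form*

$$Z_0=2(L^2\phi_4\hat p+L\phi_3\hat q)\,D(t_1)-2L^2\phi_4T_4(k-2)\,\omega D_1(t_2)+gkZ^*$$

*satisfies*

$$EZ_0=r\,Eg+O(L^{-1/2}e^{-x/4}),\qquad E\|Z_0\|^2\le CL^4e^{-x/2}.$$

PROOF. Weighting by $\phi_j$ amounts to conditioning on $m$ named individuals being dead at $t_1$ and $j$ others being alive. The harmonic sum in $T_j$ is then the Nelson–Aalen estimator computed from the remaining $n-m-j$ individuals. Its mean falls short of $A(t_1)$ by

$$\int_0^{t_1}(1-e^{-A})^{n-m-j}dA\le C\int_0^{t_1}(e^A/n)^3dA\le C(Lx)^{-3}.$$

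By (3.9), therefore,

$$E\phi_jD(t_1)=E\phi_jT_j+O(L^{-3}e^{-x/4}),\qquad j=3,4.\tag{3.10}$$

For $k\ge1$ we have $\hat A(t_1)=\sum_{i=k+1}^n1/i+O(1/k)$. Hence $|T_j|\le C(1/k+1/L)$. For $4\le k\le n-m$,

$$\frac{L^2\phi_4}{k}=L\phi_3\Big(1-\frac3k\Big),\qquad L\phi_3=(k-2)\phi_2,\qquad T_4-T_3=\frac1{k-3}-\frac1{n-m-3}.$$

These relations give

$$L^2\phi_4T_4/k-L\phi_3T_3=g+O(L^{-1}\chi^{1/2}).\tag{3.11}$$

Equation (3.11) also holds for $k\le3$, with the first term read as zero, since then every term is $O(L^{-2})$. For $k>n-m$ all terms vanish.

Now condition on $\mathscr F_{t_1}$ and apply Proposition 3.1 to the three terms of $Z_0$. By Lemma A.2, $ED(t_1)^2\le C/(Lx)$. The remainders in (3.2) thus contribute at most

$$C\,E(k/L)^2\chi|D(t_1)|\le C\{E(k/L)\chi\}^{1/2}(Lx)^{-1/2}\le CL^{-1/2}e^{-x/4}.$$

The remainder in (3.1) contributes $O(L^{-1}E\chi^{1/2})$. The remainder in (3.3), including the case $k=2$, contributes $O(L^{-1/2}E\chi^{1/2})$. Using (3.10), we find that up to $O(L^{-1/2}e^{-x/4})$ the three terms have means

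$$2pL^2E\phi_4T_4+2qLE\phi_3T_3,\qquad -2pL^2E\phi_4T_4-2qL^2E(\phi_4T_4/k),\qquad(2q+r)Eg .$$

On adding them, $p$ cancels, and by (3.11) so does $q$. Finally $\|Z_0\|\le CL^2\chi^{1/2}$, which gives the second assertion. □

**3.3. *Spreading the gain over all hazards.***

**THEOREM 3.1.** *Assume* (C) *and $z_i\ge\tau$ for all $i$. Let $\beta\ge1$ and $\beta>c_*$. There is a $\kappa>0$ such that, for all large $n$,*

$$\Gamma_n\ge\kappa\max(n^{-4},n^{-\beta-1}).$$

*This gain is achieved by an estimator that uses only the data on $[0,\tau]$.*

PROOF AND CONSTRUCTION. Put $v(x)=(1+x)^{-\beta-1}$. Fix a nonnegative $C^2$ function $f$ with $f=0$ on $[0,\frac14]$ and $f(u)=u^{-\beta}$ for $u\ge\frac12$. By Lemma A.3, the error form

$$Z_1=-Lf(k/L)\{D(t_1)-D(t_0)\}$$

satisfies

$$EZ_1\ge\kappa_1v(x)-C_1I\{x\le\tfrac34\},\qquad E\|Z_1\|^2\le CL^2v(x).\tag{3.12}$$

With $h$ as in Lemma A.2, let

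$$Z_2=\chi\Big\{L\int_0^{t_1}h\,dD+(1+k)\int_{t_1}^{t_2}h\,dD\Big\}.$$

Integration by parts shows that this is an error form with $\|Z_2\|\le CL\chi^{1/2}$. By (3.8) and (A2), the covariance of $\chi$ and $L\int_0^{t_1}h\,dD$ is $O(e^{-x/4})$. Applying (A1) on each of the two intervals, we obtain

$$EZ_2\ge\kappa_2e^{-x}\Big(\frac1{x+1/L}+\theta\Big)-C_2e^{-x/4}.\tag{3.13}$$

We now choose constants, in an order that keeps them independent of $L$. First take $\varepsilon_1>0$ such that $\varepsilon_1C_2e^{-x/4}\le\frac12\kappa_1v(x)$ for all $x\ge0$. Then take $\delta\in(0,\frac34)$ such that $\varepsilon_1\kappa_2e^{-3/4}/(2\delta)\ge C_1$. For $L\ge1/\delta$, (3.12) and (3.13) give

$$E(Z_1+\varepsilon_1Z_2)\ge\tfrac12\kappa_1v(x)-C_1I\{\delta\le x\le\tfrac34,\ \theta\le1/\delta\}.$$

Where the indicator equals 1, we have $(1-S)^{m+1}\ge(1-x)^2\ge\frac1{16}$ and $r\ge\kappa e^{-3/\delta}$. By (3.9), $rEg$ is there at least a constant $\kappa_3>0$. Elsewhere $rEg\ge0$. Put

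$$Z=Z_0+(\kappa_3/C_1)(Z_1+\varepsilon_1Z_2).$$

Proposition 3.2 yields

$$EZ\ge\frac{\kappa_1\kappa_3}{2C_1}v(x)-CL^{-1/2}e^{-x/4}.$$

Hence there is an $L_0$ such that, for $L\ge L_0$ and every continuous $A$,

$$EZ\ge\kappa v(x),\qquad E\|Z\|^2\le CL^4v(x).$$

Since $x\le m$, Lemma 2.1 gives $\Gamma_n\ge\kappa L^{-4}m^{-\beta-1}$. Let $n\ge L_0$. The choice $m=1$ gives $\kappa n^{-4}$. The choice $m=\lfloor n/L_0\rfloor$ has $L_0\le L<2L_0$ and gives $\kappa n^{-\beta-1}$. □

## 4. Limits to the improvement, and an admissible modification

In this section the censoring times are arbitrary fixed numbers, and $n_\tau$ of them are at least $\tau$.

**4.1. *A prior for which $\hat A$ is nearly Bayes.*** Let $F$ be generated on $[0,\tau]$ by the beta process with concentration $c+1$ and prior guess $\int d\mu/(c+1)$. Its Lévy measure is $u^{-1}(1-u)^{c}\,du\,d\mu$. Put $B=-\log(1-F)$, and continue $B$ with slope one after $\tau$. Then $B$ has no fixed discontinuities, and for $0<s<c_*+1$,

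$$Ee^{sB(\tau)}=\exp\int_0^\tau\!\!\int_0^1\{(1-u)^{-s}-1\}u^{-1}(1-u)^{c}\,du\,d\mu<\infty.\tag{4.1}$$

We use Corollary 4.1 of Hjort (1990). It states that the posterior cumulative hazard has independent increments, with Lévy measure $u^{-1}(1-u)^{c+Y}du\,d\mu$ and a $\operatorname{beta}(d,c+1+Y-d)$ jump at each time with $d\ge1$ deaths. Now

$$\int_0^1-\log(1-u)\,u^{-1}(1-u)^y\,du=\psi'(y+1),$$

and the mean of $-\log(1-u)$ under the beta law just named is $\sum_{i=0}^{d-1}(c+Y-i)^{-1}$. Thus the posterior mean of $B$ is (1.4), provided tied deaths are processed one at a time. In this section we use that convention for both $\hat B$ and $\hat A$. It does not affect the risk at any continuous $A$.

To enter the continuous model, replace $X_i$ by $X_i+\varepsilon V_i$. The $V_i$ are independent of each other and of everything else, and have a smooth density supported in $(0,1)$. Given $B$, the new lifetimes have a smooth cumulative hazard $B_\varepsilon$, with $B(t-\varepsilon)\le B_\varepsilon(t)\le B(t)$. The new censored data are a function of the old censored data and the $V_i$.

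A subscript $\varepsilon$ on an estimator denotes its value at the new data, and $\|\cdot\|_2$ is the norm of $L^2(P\otimes W)$ for the joint law $P$. Almost surely no $X_i$ equals a given $t$ or a censoring time. Since $c$ and $\mu$ are continuous, dominated convergence gives

$$\|B_\varepsilon-B\|_2+\|\hat A_\varepsilon-\hat A\|_2+\|\hat B_\varepsilon-\hat B\|_2\to0\qquad(\varepsilon\to0).\tag{4.2}$$

**THEOREM 4.1.** *Assume* (C) *and $n_\tau\ge1$. Then $\Gamma_n\le Cn_\tau^{-2}$. Moreover, $\Gamma_n\le C_sn_\tau^{-s}$ whenever $0<s\le4$ and $s<c_*+1$.*

PROOF. If $A$ vanishes on $[0,\tau]$, then $R(A,\hat A)\le Cn_\tau^{-2}$. This gives the first bound.

Let $\tilde A$ be any estimator. Its smallest gain is at most its average gain at $A=B_\varepsilon$, which is

$$\|\hat A_\varepsilon-B_\varepsilon\|_2^2-\|\tilde A_\varepsilon-B_\varepsilon\|_2^2 .$$

Because $\hat B$ is the conditional mean of $B$ given the data and the $V_i$, we have $\|\tilde A_\varepsilon-B\|_2\ge\|\hat B-B\|_2$. Letting $\varepsilon\to0$ and using (4.2), we get

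$$\Gamma_n\le\|\hat A-B\|_2^2-\|\hat B-B\|_2^2=\|\hat A-\hat B\|_2^2 .$$

The inequalities $1/(y+1)<\psi'(y+1)<1/y$ give $0\le\hat A-\hat B\le C\{1+Y(\tau)\}^{-2}$ on $[0,\tau]$. By Lemma A.1,

$$\Gamma_n\le C\,E\{1+Y(\tau)\}^{-s}\le Cn_\tau^{-s}Ee^{sB(\tau)},$$

and (4.1) completes the proof. □

REMARK 4A. Only smooth hazards were needed here. Theorem 2.1 therefore remains true if the infimum in (1.3) is restricted to absolutely continuous, or to infinitely differentiable, $A$.

**4.2. *Admissibility of the trigamma estimator.*** The next proof is a version of Blyth's (1951) method.

**THEOREM 4.2.** *Assume* (C), *and let $A_0$ have a positive Lebesgue density on $[0,\tau]$. For every $n$ and all fixed censoring times, $\hat B$ is admissible in the model of absolutely continuous cumulative hazards.*

PROOF. Suppose that the risk of $\hat B+\Delta$ is nowhere larger than that of $\hat B$. Averaging at $A=B_\varepsilon$ shows that $\|\Delta_\varepsilon\|_2$ is finite and that

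$$\|\Delta_\varepsilon\|_2^2\le2\langle\Delta_\varepsilon,B_\varepsilon-\hat B_\varepsilon\rangle .$$

But $\Delta_\varepsilon$ is orthogonal to $B-\hat B$. Hence

$$\|\Delta_\varepsilon\|_2\le2\|B_\varepsilon-B\|_2+2\|\hat B_\varepsilon-\hat B\|_2\to0.$$

By Theorem 4.3 of Hjort (1990), the predictive cumulative hazard of each lifetime on $[0,\tau]$ is $\int(d\mu+dN)/(c+1+Y)$, computed from its predecessors. Its jumps are smaller than 1 and its continuous part has a positive rate. After $\tau$ the rate is 1. The marginal law of $(X_1,\dots,X_n)$ is therefore bounded below by a measure with a positive density $\varrho$ on $(0,\infty)^n$.

The law of the perturbed lifetimes is then bounded below by a convolution of $\varrho$ that tends to $\varrho$ in $L^1$. It follows that the bounded function $\min(1,\int\Delta^2dW)$ has integral zero against $\varrho$. Thus $\int\Delta^2dW=0$ almost surely under every absolutely continuous $A$, and the two risk functions agree. □

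## 5. Censoring inside the interval

**THEOREM 5.1.** *Assume* (C).

(i) *Suppose that the censoring times are fixed and all $z_i\ge\tau_0$, for a fixed $\tau_0\in(0,\tau]$. Then $\Gamma_n\ge\kappa n^{-4}$ for all large $n$. If also $\liminf n_\tau/n>0$ and $\min_{[0,\tau_0]}c=c_*$, as holds for constant $c$, then all conclusions of Theorem 2.1 hold.*

(ii) *Suppose instead that the $z_i$ are independent draws from a fixed known law, not concentrated at zero, and are independent of the lifetimes. Let the risk include the average over them. Then $\Gamma_n>0$ for all large $n$.*

PROOF. For (i), apply Theorem 3.1 on $[0,\tau_0]$ and leave $\hat A$ unchanged afterwards. Theorem 4.1 supplies the upper bounds.

For (ii), put $H(t)=\Pr\{z_i\ge t\}$ and choose $\tau_0\in(0,\tau]$ with $H(\tau_0)>0$. Let $\hat A+\Delta$ be the improved estimator for complete data on $[0,\tau_0]$, with $\Delta=0$ afterwards. We use inverse probability weights, scaled to lie in $[0,1]$:

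$$\Omega=\prod_{i=1}^n\frac{H(\tau_0)\,I\{z_i\ge X_i\wedge\tau_0\}}{H(X_i\wedge\tau_0)} .$$

This is a statistic, and the data on $[0,\tau_0]$ are complete whenever $\Omega>0$. By convexity, the loss reduction achieved by $\hat A+\Omega\Delta$ is at least $\Omega$ times the loss reduction for complete data. Since $E(\Omega\mid X_1,\dots,X_n)=H(\tau_0)^n$, we obtain $\Gamma_n\ge\kappa H(\tau_0)^nn^{-4}$. □

## 6. Further developments

6A. *Dirichlet priors.* The Dirichlet process with parameter $aF_0$ corresponds to $c=ae^{-A_0}$; see Section 7A of Hjort (1990). Theorem 2.1 applies when $A_0$ is continuous and strictly increasing and $dA_0\le C\,dW$. Here $c_*=aF_0(\tau,\infty)$, so the order of the possible gain is decided by the prior mass beyond $\tau$.

6B. *Priors on continuous hazards.* For any prior on continuous hazards with finite Bayes risk, the mean squared distance between its posterior mean and $\hat A$ equals the excess Bayes risk of $\hat A$. It is therefore at least $\Gamma_n$. In the setting of Theorem 2.1, and for fixed large $n$, no sequence of such priors can make this distance tend to zero. By contrast, (4.2) shows that the smoothed priors do so for $\hat B$.

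6C. *What remains open.* We have not tried to make the constants or the threshold for $n$ useful in practice, and small samples are not settled. The factor $n^{o(1)}$ in Theorem 2.1(ii) is undetermined, as is the true order of $\Gamma_n$ in Theorem 5.1(ii). We do not claim that $\hat B$ dominates $\hat A$.

## APPENDIX

Lemma A.1 is used in Sections 3 and 4. Lemmas A.2 and A.3 use the notation of Section 3.

**LEMMA A.1.** *Let $Y\sim\operatorname{bin}(l,1/U)$ and $\hat U_j=\prod_{i=1}^j(l+i)/(Y+i)$. For every $s>0$, with $C$ depending only on $s$ and $j$,*

$$\Pr\{Y=0\}\le E(1+Y)^{-s}\le C\Big(\frac U{l+1}\Big)^s,\qquad0\le U^j-E\hat U_j\le CU^j\Big(\frac U{l+1}\Big)^s .$$

PROOF. Shifting the summation index gives $E\hat U_j=U^j\Pr\{\operatorname{bin}(l+j,1/U)\ge j\}\le U^j$. This implies the first assertion for integer $s$, and Jensen's inequality gives it for all $s$. Markov's inequality, with the first assertion applied to $\operatorname{bin}(l+j,1/U)$, gives the second. □

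**LEMMA A.2.** *Choose $\alpha\in(0,1]$ with $\alpha\le c\le1/\alpha$ on $[0,\tau]$, and put $h=\exp(-2A_0/\alpha^2)$. For $0\le s<t\le\tau$,*

$$E\Big\{\int_s^th\,dD\Bigm|\mathscr F_s\Big\}\ge\kappa\Big\{\frac{A(s,t]}{1+Y(s)}+\frac1{1+Y(s)e^{-A(s,t]}}\Big\}-\frac1{1+Y(s)},\tag{A1}$$

$$ED(t)^2+E\Big(\int_0^th\,dD\Big)^2\le Ce^{A(t)}/n.\tag{A2}$$

PROOF. Let $u(z)=E[\{1+Y(z)\}^{-1}\mid\mathscr F_s]$ for $z\ge s$. Deaths occur at rate $Y\,dA$, so $0\le du\le u\,dA$. The ratio $c(1+Y)/(c+Y)$ lies in $[\alpha,1/\alpha]$. By (2.1), the conditional mean of $h\,dD$ is therefore at least

$$hu\,(\alpha\,dA-\alpha^{-1}dA_0)\ge\tfrac12\alpha\{hu\,dA+d(hu)\}.$$

Integrate this, and use $u\ge u(s)$ and Jensen's bound $u(t)\ge\{1+Y(s)e^{-A(s,t]}\}^{-1}$. This proves (A1).

For (A2), Lemma A.1 shows that $E\{Y/(c+Y)^2\}$ and $E(c+Y)^{-2}$ are both at most $Ce^A/n$. The martingale part of either integral thus has variance at most $Cn^{-1}\int_0^te^AdA$. By Minkowski's inequality, the remaining part has $L^2$ norm at most

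$$Cn^{-1/2}\int_0^te^{A/2}(dA+d\mu)\le Cn^{-1/2}e^{A(t)/2}.\qquad□$$

**LEMMA A.3.** *For all sufficiently large $L$, the error form $Z_1$ satisfies* (3.12).

PROOF. Lemma A.1 gives $Ef(k/L)^2\le C\min(1,x^{-2\beta})$. This is at most $Cv(x)$ because $\beta\ge1$, and the bound on the size follows.

For the mean, condition on $\mathscr F_{t_0}$ and write

$$n'=Y(t_0),\quad S'=e^{-A(t_0,t_1]},\quad\lambda=n'S',\quad x'=\lambda/L,\quad\mu_0=\mu(t_0,t_1].$$

Then $k\sim\operatorname{bin}(n',S')$. We shall prove that

$$E(Z_1\mid\mathscr F_{t_0})\ge\kappa v(x')-C\,I\{x'\le\tfrac12\}.\tag{A3}$$

This is trivial for $n'=0$. Since $c\le\bar c$ on $[t_0,t_1]$, we have $Z_1\ge Lf(k/L)J$, where

$$J=\frac{\mu_0}{\bar c+n'}+\sum_{i=k+1}^{n'}\frac1{\bar c+i}+\log S'.$$

Only $k\ge L/4$ matters, and there

$$J=\frac{\mu_0}{n'}-\log\frac k\lambda-\Big(\bar c+\frac12\Big)\Big(\frac1k-\frac1{n'}\Big)+O(k^{-2}).$$

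Suppose first that $x'<\frac18$. Then $f(k/L)J\ge-C(k/\lambda)I\{k\ge L/4\}$. The conditional mean of $(k/\lambda)I\{k\ge L/4\}$ is $\Pr\{\operatorname{bin}(n'-1,S')\ge L/4-1\}$, which is at most $C/L$ by Chebyshev's inequality. This proves (A3) in this case.

Now let $x'\ge\frac18$, and put $\eta=k/\lambda-1$. Conditionally, $E\eta=0$, $E\eta^2=(1-S')/\lambda$ and $E|\eta|^j\le C_j\lambda^{-j/2}$. On $|\eta|\le\frac12$,

$$J=-\eta+\tfrac12\eta^2+\frac{\mu_0S'-(\bar c+\frac12)(1-S')}\lambda+O(|\eta|^3+\lambda^{-3/2}),$$

$$f(k/L)=f(x')+x'f'(x')\eta+O(x'^{-\beta}\eta^2).$$

The event $|\eta|>\frac12$ has probability at most $2e^{-\lambda/12}$, and $f(k/L)|J|\le C\lambda(1+|\eta|)$. Its contribution is thus exponentially small in $\lambda=Lx'$. Multiplying the two expansions, we find

$$L\,E\{f(k/L)J\mid\mathscr F_{t_0}\}=\frac{f(x')}{x'}\{\mu_0S'-\bar c(1-S')\}-f'(x')(1-S')+O(L^{-1/2}x'^{-\beta-1}).$$

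For $\frac18\le x'\le\frac12$ this is bounded. For $x'>\frac12$ it equals

$$x'^{-\beta-1}\{\mu_0S'+(\beta-\bar c)(1-S')+O(L^{-1/2})\},$$

which is at least $\kappa v(x')$ for large $L$. This proves (A3).

Finally, $Ex'=x$ and $v$ is convex, so $Ev(x')\ge v(x)$. If $x>\frac34$, the Chernoff bound and $En'\ge Lx$ give

$$\Pr\{x'\le\tfrac12\}\le\Pr\{n'\le\tfrac23En'\}\le e^{-Lx/18}.$$

As $L\to\infty$ this is $o(v(x))$, uniformly in $x>\frac34$. Averaging (A3) therefore gives (3.12). □
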